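# Maximal deviation and simultaneous confidence bands for local linear M-estimators under strong dependence and infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract** The local linear M-estimator with a convex loss and a bounded score is studied uniformly over the interior of a fixed design. The errors form a linear process with coefficients asymptotic to $k^{-\beta}$. The innovations have a density of bounded variation and power tails of index $\alpha$, where $\alpha\beta>1$ and either $\alpha<2$ or $\beta>1$. For bandwidths $h$ of polynomial order, the estimator is uniformly consistent if and only if $nh/n^{1/(\alpha\beta)}\to\infty$. Under long memory ($\alpha\beta\le2$), its bias-corrected maximal deviation then has a Fréchet limit. Under short memory, the limit is Fréchet, defective Gumbel or Gumbel according as $nh\log(1/h)/n^{2/(\alpha\beta)}$ tends to zero, a positive constant or infinity. A simultaneous confidence band with variable width and data-driven bandwidth is also constructed, without knowledge of $\alpha$ or $\beta$. Its limiting coverage is nominal under short memory and one under long memory, and its mean width is within a logarithmic factor of the pointwise rate.

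**Keywords** Heavy-tailed · Long-range dependence · M-estimation · Maximal deviation · Simultaneous confidence band

## 1 Introduction

Let $\{\xi_j,j\in\mathbf Z\}$ be i.i.d. random variables with power tails,
$$y^\alpha P(\pm\xi_0>y)\to p_\pm\quad\text{as }y\to\infty,\qquad p_++p_->0,\tag{1}$$
and consider the regression model
$$Y_i=m(x_i)+\varepsilon_i,\quad x_i=i/n,\quad 1\le i\le n,\qquad \varepsilon_i=\sum_{k\ge0}a_k\xi_{i-k},\quad a_k\sim k^{-\beta}.\tag{2}$$
Put $\kappa=\alpha\beta$ and assume $\kappa>1$. The errors have long memory if $\kappa\le2$ and short memory otherwise. The case of main interest is $\alpha<2$, where the variance is infinite.

At a single point, robust smoothers are well understood in this model. Peng and Yao (2004) treated least absolute deviations, and Chan and Zhang (2009) treated general bounded scores. With bandwidth $h$, the stochastic error in their theorems is of order $(nh)^{-d}$, where
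$$d=\min\{\beta-1/\alpha,\ 1-1/\kappa,\ 1/2\}.\tag{3}$$
The limit is normal for $\kappa>2$ and stable for $\kappa<2$. The underlying theory of partial sums is due to Hsing (1999), Koul and Surgailis (2001), Surgailis (2002) and Wu (2003). It was extended by Liu et al. (2023) and, to the critical cases, by Xiong et al. (2025).

To test a parametric trend, or to decide whether a peak is real, one needs the maximal deviation and a simultaneous band. Following Bickel and Rosenblatt (1973), Gumbel limits were obtained by Härdle (1989) for M-smoothers with independent data, by Csörgő and Mielniczuk (1995) for Gaussian long-memory errors on a grid, by Wu and Zhao (2007) for short-memory errors with finite variance, and by Zhou (2010) for quantile curves under weak dependence. For stochastic regressors, see Zhao and Wu (2008) and Liu and Wu (2010). Fréchet limits caused by one large summand are known for *linear* statistics of heavy-tailed variables (Davis and Resnick 1985; Mikosch and Račkauskas 2010); see also Wang and Samorodnitsky (2026) on large deviations under long memory. We know of no limit law for the maximal deviation of an M-smoother, and no simultaneous band, in model (2) with $\alpha<2$.

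This paper provides both. The global behaviour is governed by a time scale that does not appear in the pointwise theory,
$$T=n^{1/\kappa}.$$
The largest innovation is of order $n^{1/\alpha}$, and it displaces the errors for about $T$ consecutive steps. A bounded score limits the effect of the height of this excursion, but not that of its length. It is shown that uniform consistency holds exactly when $nh/T\to\infty$, and that the classical Gumbel law holds exactly when $nh\log n/T^2\to\infty$. Between these thresholds the limit is Fréchet. In particular, short memory does not suffice for the classical band: with $h\asymp n^{-1/5}$, its coverage tends to zero for $2<\kappa<5/2$. Large excursions are visible in the data, however. Widening the band near them gives valid coverage for every $\kappa>1$, at only a logarithmic cost in mean width.

Several tools are borrowed. The martingale decomposition is that used by Koul and Surgailis (2001) and Wu (2003). That an innovation $y$ contributes about $|y|^{1/\beta}$ to a sum of bounded functionals is due to Surgailis (2002). The convexity argument follows Pollard (1991), the truncation follows Nagaev (1979), and martingale approximation followed by embedding is used as in Wu (2007). Throughout, $C$ and $c$ are positive constants whose values may change.

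## 2 Maximal deviation of the local linear M-estimator

For $x\in[h,1-h]$, let $\widehat m(x)$ be the first coordinate of any minimizer $(a,b)$ of
$$\sum_{i=1}^n\{\rho(Y_i-a-b(x_i-x))-\rho(\varepsilon_i)\}K\Big(\frac{x_i-x}{h}\Big).\tag{4}$$
The terms $\rho(\varepsilon_i)$ do not affect the minimizer and serve only to make (4) integrable. Write $N=nh$. The following conditions are in force throughout.

1. $m$ is twice continuously differentiable on $[0,1]$.
2. $K$ is a symmetric Lipschitz probability density on $\mathbf R$ that vanishes outside $(-1,1)$.
3. $\rho$ is convex with bounded right derivative $\varphi$. The function $g(y)=E\varphi(\varepsilon_0+y)$ satisfies $g(0)=0$ and $A=g'(0)>0$.
4. (1) and (2) hold with $\kappa>1$ and $a_0\ne0$, and $\xi_0$ has a density of bounded variation. If $\beta\le1$, then $\alpha<2$ and $E\xi_0=0$.
5. $n^c\le N\le n^{1-c}$ for some $c>0$ and all large $n$.

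The absolute, Huber and quantile losses are allowed. Neither symmetry of the innovations nor invertibility of the filter is required. Unlike Chan and Zhang (2009), we do not allow slowly varying factors in (1) and (2).

Let $m_h(x)$ be the intercept obtained by minimizing the expectation of (4). In the coordinates $(a,hb)$, this convex function has gradient $O(Nh^2)$ at the tangent line of $m$, and Hessian of exact order $N$ nearby. Hence, for large $n$, the minimizing line is unique and lies within $O(h^2)$ of $m$ on $[x-h,x+h]$, uniformly in $x$. Define
$$D_n=\sup_{h\le x\le1-h}|\widehat m(x)-m_h(x)|.$$

**Theorem 1** *$D_n\to^p0$ if and only if $N/T\to\infty$. If $N/T\to0$, then $D_n\to^p\infty$.*

Put $q=\max(\alpha,\kappa)$ and define the following quantities.

| | $L_N$ | $R_n$ | $\Upsilon(y)$ |
|---|---|---|---|
| $\beta>1$ | $1$ | $T/N$ | $A^{-1}\Vert K\Vert_\infty\int_0^\infty\lvert g(yu^{-\beta})\rvert\,du$ |
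| $\beta=1$ | $\log N$ | $(T/N)\log(N/T)$ | $\Vert K\Vert_\infty\lvert y\rvert$ |
| $\beta<1$ | $N^{1-\beta}$ | $(T/N)^\beta$ | $\lvert y\rvert\sup_v\int_0^\infty K(u+v)u^{-\beta}\,du$ |

Let
$$r_n=L_NN^{1/q-1},\qquad\gamma=p_+\Upsilon(1)^q+p_-\Upsilon(-1)^q>0,\qquad\Upsilon_n=\max_{1\le j\le n}\Upsilon(n^{-1/\alpha}\xi_j).$$
Under long memory, $r_n$ is the pointwise rate $N^{-d}$, with an extra factor $\log N$ when $\beta=1$.

**Theorem 2** *Suppose that $N/T\to\infty$ and $N\log n/T^2\to0$; the second condition is automatic if $\kappa\le2$. Then $D_n/R_n=\Upsilon_n+o_p(1)$, and*
$$P(D_n\le zR_n)\to\exp(-\gamma z^{-q}),\qquad z>0.$$

For $\kappa>2$, let $\sigma^2=\sum_{i\in\mathbf Z}\operatorname{Cov}(\varphi(\varepsilon_0),\varphi(\varepsilon_i))$ and $\varsigma=\sigma\|K\|_2/A$. Lemma 5 shows that $0<\sigma<\infty$. Put
$$\ell_n(z)=\sqrt{2\log(1/h)}+\frac{z+\log\{\|K'\|_2/(2\pi\|K\|_2)\}}{\sqrt{2\log(1/h)}}.$$

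**Theorem 3** *Suppose that $\kappa>2$ and $\sqrt{2N\log(1/h)}/T\to\lambda\in(0,\infty]$. Then, for $z\in\mathbf R$,*
$$P\{\sqrt N D_n\le\varsigma\,\ell_n(z)\}\to\exp\{-2e^{-z}-\gamma(\varsigma\lambda)^{-\kappa}\},$$
*where the last term is zero if $\lambda=\infty$.*

*Remark 1* For $0<\tau<1$, define $z_\tau$ by $\exp(-2e^{-z_\tau})=1-\tau$. The classical band $\widehat m\pm\varsigma\ell_n(z_\tau)/\sqrt N$ covers $m_h$ with limiting probability $(1-\tau)\exp\{-\gamma(\varsigma\lambda)^{-\kappa}\}$. By Theorems 1 and 2, this probability is zero when $\lambda=0$. Thus, with short memory and $h\asymp n^{-1/5}$, the band is valid for $m_h$ if and only if $\alpha\beta\ge5/2$.

*Remark 2* For $\beta\le1$, the limit in Theorem 2 does not depend on the loss. For $\beta>1$, it depends on the loss through $A$ and through the constants $c_1,c_2$ in Theorem 3 of Chan and Zhang (2009).

We next construct the band. Let $Y^*=\max_i|Y_i|$ be attained at $i^*$, set $Y_i=0$ for $i>n$, and put
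$$k^*=\min\{k\ge\log n:|Y_{i^*+k}|\le\sqrt{Y^*}\},\qquad\widehat\beta=\frac{\log Y^*}{2\log k^*}.$$
The event $Y^*\le1$ has vanishing probability and is ignored. The effect of large observations at $x$ is measured by
$$\widehat r(x)=\frac1N\Big(\sum_{1\le k\le N}k^{-\widehat\beta}\Big)\max\Big\{(Y^*)^{\frac{\log N}{\log n}},\ \max_{1\le i\le n}(1+|Y_i|)\min\Big(1,\frac h{|x-x_i|}\Big)^{\widehat\beta}\Big\}^{\min(1,1/\widehat\beta)}.\tag{5}$$
Let $t_l=l\lceil3N\rceil$ and let $\Phi$ be the standard normal distribution function. Taking the median over all $l\ge1$ with $t_{3l}\le n-N$, define
$$\widehat e=\frac{\operatorname{med}_l|\widehat m(t_{3l}/n)-2\widehat m(t_{3l-1}/n)+\widehat m(t_{3l-2}/n)|}{\sqrt6\,\Phi^{-1}(3/4)}.$$
The half-width of the band and its coverage event are
$$\widehat w(x)=\widehat e\,\ell_n(z_\tau)+(\log n)^{3/2}\,\widehat r(x),\qquad\mathcal C_n=\{|\widehat m-m|\le\widehat w\text{ on }[h,1-h]\}.$$

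**Theorem 4** *Suppose that $N\ge Tn^c$ for some $c>0$.*

(i) *If $\kappa\le2$ and $h^2=O(r_n)$, then $P(\mathcal C_n)\to1$ and $\int_h^{1-h}\widehat w=O_p(r_n(\log n)^{3/2})$.*

(ii) *If $\kappa>2$ and $h^2\sqrt N\log n\to0$, then $P(\mathcal C_n)\to1-\tau$ and $\int_h^{1-h}\widehat w=(1+o_p(1))\,\varsigma\ell_n(z_\tau)/\sqrt N$.*

*Remark 3* In case (i), Theorem 2 shows that a band around $\widehat m$ with nonrandom constant width needs width of order $R_n\asymp r_nh^{-1/q}$. Its area exceeds that of the proposed band by a power of $n$. In case (ii), the proposed band has asymptotically the area of the classical band, even where the latter has coverage tending to zero. In case (i) the band is conservative, and the logarithmic factor is not claimed to be optimal.

The bandwidth can also be chosen from the data. Let $\widehat r_0(h)$ be (5) with only the first entry of the outer maximum retained, and put $h_0=n^{-1/5}/\log n$. Let $\widehat h$ be the largest $h\in\{2^jh_0:j\ge0\}\cap(0,1]$ with $h^2\le\widehat r_0(h)$, or $h_0$ if there is none.

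**Corollary 1** *Under conditions 1–4, the band with bandwidth $\widehat h$ has limiting coverage $1-\tau$ if $\kappa>2$ and $1$ if $\kappa\le2$. Its area is $O_p(n^{-2d/(2+d)}(\log n)^C)$, with $d$ given by (3).*

## 3 Auxiliary lemmas

Write $\langle y\rangle=\min(1,|y|)$, $\bar k=k+1$, $\mu=\min(1,1/\beta)$ and $\nu=\mu\beta$. Then $q=\alpha/\mu>1$ and $q\nu=\kappa$. Put $M_0=Nr_n$ and $B_n=NR_n$. Let $\mathcal F_j=\sigma(\xi_l:l\le j)$ and $P_j=E(\cdot|\mathcal F_j)-E(\cdot|\mathcal F_{j-1})$.

An event holds *w.h.p.* if its probability tends to one. A bound holds *w.o.p.* if, for each $p$, its constant can be chosen so that it fails with probability $O(n^{-p})$. Polynomially many such bounds may be used simultaneously. We use the inequality of Freedman (1975) in the following form: if martingale differences are bounded by $b$ and their conditional variances sum to at most $V$, then their sum is $O(\sqrt{V\log n}+b\log n)$ w.o.p.

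Let $g_k(y)=E\varphi(y+\sum_{l<k}a_l\xi_{-l})$, so that $g_0=\varphi$.

**Lemma 1** (i) *$P(|\varepsilon_0|>y)+P(|\varepsilon_0-a_k\xi_{-k}|>y)\le Cy^{-\alpha}$ for all $k\ge0$ and $y>0$.*

(ii) *W.o.p., $|\varepsilon_i|\le C(1+\sup_k|a_k\xi_{i-k}|)\log n$.*

(iii) *The functions $g$, $g'$ and $g_k$, $k\ge1$, are uniformly bounded and uniformly Lipschitz. Moreover, $\chi_k:=\|g_k-g\|_\infty+\|g_k'-g'\|_\infty\to0$.*

*Proof* (i) Let $\alpha<2$. The probability that some term of the series exceeds $y$ in absolute value is $O(y^{-\alpha})$. The terms truncated at $y$ have total variance $O(y^{2-\alpha})$, and the absolute values of their means sum to $o(y)$; here $E\xi_0=0$ is used if $\beta\le1$. Apply Chebyshev's inequality. If $\alpha\ge2$, then $\sum|a_k|<\infty$, and the triangle inequality in weak $L^\alpha$ applies.

(ii) By the three-series theorem and Freedman's inequality, the sum of the terms of absolute value at most one, and the number of the other terms, are both $O(\log n)$ w.o.p.

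(iii) If $f_k$ is the density of $\sum_{l<k}a_l\xi_{-l}$, then $g_k'(y)=\int f_k(w-y)\,d\varphi(w)$ almost everywhere. The $f_k$, $k\ge1$, are uniformly bounded. Once the sum contains two nonzero coefficients, they are uniformly Lipschitz, because the convolution of a bounded density with a density of bounded variation is Lipschitz. Finally, $g(y)=Eg_k(y+\sum_{l\ge k}a_l\xi_{-l})$, and the last sum tends to zero in probability. □

Fix $x$. Let $b_i=O(h^2)$ be the residual of $m(x_i)$ from the line defining $m_h(x)$, and let $\mathbf x_i=(1,(x_i-x)/h)'$. For $\theta\in\mathbf R^2$, put
$$\Psi_x(\theta)=\sum_iK\Big(\frac{x_i-x}h\Big)\mathbf x_i\varphi(\varepsilon_i+b_i-\theta'\mathbf x_i),\qquad S_x(\theta)=\Psi_x(\theta)-E\Psi_x(\theta).$$

**Lemma 2** *There are $C,\varrho_0>0$ such that the following holds for large $n$ and all $x$. Suppose that $\varrho\le\varrho_0$, $\mathbf w=(w_1,w_2)'$ and $\Delta>0$ satisfy*
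$$\sup_{|\theta|\le\varrho}|S_x(\theta)-\mathbf w|\le\Delta,\qquad C(|\mathbf w|+\Delta)\le N\varrho.$$
*Then*
$$|NA\{\widehat m(x)-m_h(x)\}-w_1|\le C\{\Delta+(\varrho+h^2+N^{-1})|\mathbf w|\}.$$

*Proof* Let $Q=\operatorname{diag}(1,\int u^2K)$ and $e=\varrho+h^2+N^{-1}$. Since $E\Psi_x(0)=0$, Lemma 1(iii) gives $E\Psi_x(\theta)=-NAQ\theta+O(Ne|\theta|)$ for $|\theta|\le\varrho$. Put $\bar\theta=(NAQ)^{-1}\mathbf w$ and $\eta=C_1(\Delta+e|\mathbf w|)/N$. The circle $|\theta-\bar\theta|=\eta$ lies in $\{|\theta|\le\varrho\}$ if $C$ is large, and on it
$$(\theta-\bar\theta)'\Psi_x(\theta)\le-cN\eta^2+O\{\eta(\Delta+e|\mathbf w|+eN\eta)\}<0$$
for $C_1$ large and $e$ small. Now $-\Psi_x(\theta)$ is a subgradient of the convex criterion (4). The criterion therefore increases strictly along every ray from $\bar\theta$ beyond this circle, and all minimizers lie within distance $\eta$ of $\bar\theta$. □

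From now on, $t$ is an integer in $[N,n-N]$, and $x$ is paired with the $t$ nearest to $nx$. Put $u_i=(i-t)/N$ and $K_i=K(u_i)$, and let $v$ denote either of the sequences $(K_i)$ and $(K_iu_i)$. For nonrandom shifts $s_i$, write
$$S(v,s)=\sum_iv_i\{\varphi(\varepsilon_i+s_i)-g(s_i)\}=\sum_jd_j,\qquad d_j=P_jS(v,s).$$

It suffices to study polynomially many such sums. Indeed, replacing the weights in $S_x(\theta)$ by $v_i$ costs $O(1)$. For $|\theta|\le1$, the shifts have the form $m(x_i)-a-bu_i$ with $a,b$ bounded. Round $a$ and $b$ to multiples of $1/n$, and call the new shifts $s_i$. By monotonicity, the cost is at most
$$C+C\sum_{|i-t|\le N}\{\varphi(\varepsilon_i+s_i+2/n)-\varphi(\varepsilon_i+s_i-2/n)\}.$$
The summands are bounded and nonnegative, with conditional means $O(1/n)$, so the cost is $O(\log n)$ w.o.p. Thus bounds that hold w.o.p. for $S(v,s)$ transfer to the coordinates of $S_x(\theta)$, uniformly in $x$ and $|\theta|\le1$, with $|s_i|\le C(|\theta|+h^2+1/n)$.

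For a nonrandom level $M$, define
$$\omega_j=\min(1,N/|t-j|),\quad X_j=L_N\omega_j^\nu(1+|\xi_j|)^\mu,\quad H_t=\sup_jX_j,\quad\mathcal J_t=\{j:X_j>M\}.$$

**Lemma 3** (i) *We have $|d_j|\le CX_j$ and*
$$\sum_jP(X_j>y)\le C(M_0/y)^q,\qquad y>0.\tag{6}$$
*Also, $EH_t\le CM_0$, $\max_tH_t=O_p(M_0h^{-1/q})$ and $\max_t\sup_{j\notin[1,n]}X_j=O_p(M_0)$.*

(ii) *If $M_0\le M\le n$, then w.o.p. $|\mathcal J_t|\le C\log n$ and*
$$S(v,s)=\sum_{j\in\mathcal J_t}d_j+O(M\log n+\sqrt{N\log n}).$$

*Proof* (i) The variable $Z_{jk}=\sum_{l>k}a_l\xi_{j+k-l}$ is $\mathcal F_{j-1}$-measurable, and
$$P_j\varphi(\varepsilon_{j+k}+s)=g_k(a_k\xi_j+Z_{jk}+s)-g_{k+1}(Z_{jk}+s).\tag{7}$$
Since $g_{k+1}(z)=Eg_k(z+a_k\xi_0)$, Lemma 1(iii), or boundedness when $k=0$, gives
$$|P_j\varphi(\varepsilon_{j+k}+s)|\le C\langle\bar k^{-\beta}\xi_j\rangle+CE\langle\bar k^{-\beta}\xi_0\rangle.\tag{8}$$
Next,
$$\sum_{k\ge0:\,|j+k-t|\le N}\langle\bar k^{-\beta}y\rangle\le CL_N\omega_j^\nu|y|^\mu.\tag{9}$$
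For $|t-j|\le2N$, this follows by comparison with the sum over $\bar k\le2N+1$. For $j<t-2N$, use $\langle z\rangle\le|z|^\mu$, $k\ge(t-j)/2$ and $N^{1-\nu}\le L_N$. For $j>t+N$, the sum is empty. As $E|\xi_0|^\mu<\infty$, (8) and (9) give $|d_j|\le CX_j$.

By (1), $P(X_j>y)\le CL_N^q\omega_j^\kappa y^{-q}$, and $\sum_j\omega_j^\kappa\le CN$. This proves (6), and the bound on $EH_t$ follows by integration. The range of $t$ is covered by $O(1/h)$ intervals of length $N$, on each of which $\omega_j$ varies by a factor of at most two. This gives the bound on $\max_tH_t$. For $j\notin[1,n]$, the weight $\omega_j$ is largest at an end of the range of $t$, which gives the last assertion.

(ii) The size of $\mathcal J_t$ is a sum of independent indicators with bounded mean, so it is $O(\log n)$ w.o.p. Let $\tilde d_j$ be $d_jI(X_j\le M)$ minus its conditional mean given $\mathcal F_{j-1}$. By (6), $\sum_jE[X_j;X_j>M]\le CM$. Therefore
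$$S(v,s)=\sum_j\tilde d_j+\sum_{j\in\mathcal J_t}d_j+O(M).\tag{10}$$
We have $|\tilde d_j|\le CM$, and the conditional variances sum to at most $C\sum_jE[X_j^2;X_j\le M]$. This is $O(M^2)$ if $q<2$, by (6), and $O(N)$ if $q>2$. If $q=2$, it is at most $C\sum_j\omega_j^2\log(eM/\omega_j)\le CN\log n\le CM^2\log n$. Freedman's inequality completes the proof. □

The next lemma describes the contribution of a large innovation. Put
$$F_j(v)=\sum_{i\ge j}v_ig(a_{i-j}\xi_j),$$
and write $F_{jt}$ when $v_i=K_i$. Since $|g(y)|\le C\langle y\rangle$, (9) gives $|F_j(v)|\le CX_j$.

**Lemma 4** *Suppose that $N/T\to\infty$.*

(i) *There is $\delta_0>0$ such that, if $M\ge B_nn^{-\delta_0}$, then $M/M_0\to\infty$ and w.h.p. every $\mathcal J_t$ is empty or consists of one index in $[1,n]$.*

(ii) *Let $\eta_n\to0$. Uniformly in $1\le j\le n$, $t$, $v$ and $\max_i|s_i|\le\eta_n$, we have $F_j(v)=O_p(B_n)$ and $d_j=F_j(v)+o_p(B_n)$.*

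(iii) *$\max_{1\le j\le n}\max_t|F_{jt}|=AB_n\{\Upsilon_n+o_p(1)\}$.*

*Proof* (i) We have $B_n/M_0\ge h^{-1/q}/\log n$ for large $n$. By independence, (6) and the covering used above, the probability that some $\mathcal J_t$ has two elements is at most
$$Ch^{-1}(M_0/M)^{2q}\le Ch(n^{\delta_0}\log n)^{2q}.$$
This tends to zero for small $\delta_0$, and then $M/M_0\to\infty$. Indices outside $[1,n]$ are excluded by Lemma 3(i).

(ii) Note that $n^{1/\alpha}=T^\beta$ and $L_N=o(B_n)$. Fix a small $\eta>0$. If $|\xi_j|\le\eta T^\beta$, then (8) gives
$$|d_j|+|F_j(v)|\le C\sum_{1\le k\le3N}\langle\eta(T/k)^\beta\rangle+CL_N\le\{C\eta^{\mu/2}+o(1)\}B_n.\tag{11}$$
The same calculation, with $\max_{1\le j\le n}|\xi_j|=O_p(T^\beta)$, shows that $F_j(v)=O_p(B_n)$ uniformly. The probability that some $|\xi_j|$, $1\le j\le n$, exceeds $T^\beta/\eta$ is $O(\eta^\alpha)$. It remains to treat the indices with $\eta<|\xi_j|/T^\beta\le1/\eta$, whose expected number is bounded.

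For such an index, the lags $k>\Lambda N$ contribute at most $C\eta^{-1}\Lambda^{-\beta}B_n+CL_N$ to $|d_j|+|F_j(v)|$. Any fixed number of lags contributes $O(1)$. For all large $k$, (7) and Lemma 1(iii) give
$$|P_j\varphi(\varepsilon_{j+k}+s)-g(a_k\xi_j)|\le C\langle a_k\xi_j\rangle(\chi_k+\langle Z_{jk}\rangle+|s|)+CE\langle a_k\xi_0\rangle.$$
Replace $|s|$ by $\eta_n$ and sum over $k\le\Lambda N$. The resulting bound does not depend on $t$, $v$ or $s$. Its conditional expectation given $\xi_j$ is $o(B_n)$, because $Z_{jk}$ is independent of $\xi_j$ and $\chi_k+E\langle Z_{jk}\rangle\to0$ as $k\to\infty$. Apply Markov's inequality to the sum over the indices in question, and then let $\Lambda\to\infty$ and $\eta\to0$.

(iii) Let $y_n\to y\ne0$, and place mass $B_n^{-1}g(a_kT^\beta y_n)$ at each point $k/N$, $k\ge0$. These signed measures have locally bounded total variation. Their vague limit on $[0,\infty)$ is as follows.

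- If $\beta>1$, Riemann sums on the scale $T$ give a point mass at zero of size $\int_0^\infty g(yu^{-\beta})\,du$.
- If $\beta=1$, the lags $k\le\Lambda T$ and $N/\Lambda\le k\le\Lambda N$ have vanishing mass for fixed $\Lambda$. Using $g(z)=Az+O(z^2)$ between these ranges gives a point mass at zero of size $Ay$.
- If $\beta<1$, Riemann sums on the scale $N$, with $|g(z)|\le C|z|$, give $Ayu^{-\beta}\,du$.

When $\xi_j=T^\beta y_n$, the ratio $F_{jt}/B_n$ is the integral of $K(\cdot+(j-t)/N)$ against this measure. By equicontinuity and the bound for lags above $\Lambda N$, the convergence is uniform in $t$. The supremum of the absolute value of the limit is $A\Upsilon(y)$, and it is attained with $|j-t|\le N$. W.h.p., no index with $|\xi_j|>\eta T^\beta$ lies within $3N$ of an end of the sample. Together with (11), this proves (iii). □

In the next two lemmas, $\kappa>2$, $N\ge Tn^c$ and $M=\sqrt Nn^{-\delta}$, where $\delta>0$ is sufficiently small. Then $\beta>1$ and $M\ge M_0$. Put $\zeta_j=(1+|\xi_j|)^{1/\beta}$ and
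$$U_j=\sum_{k\ge0}P_j\varphi(\varepsilon_{j+k}),$$
so that $|U_j|\le C\zeta_j$ by (8). Let $\tilde U_j$ be $U_jI(\zeta_j\le M)$ minus its conditional mean given $\mathcal F_{j-1}$. Define
$$V_j=E(\tilde U_j^2|\mathcal F_{j-1}),\qquad W_t=\sum_jK_j\tilde U_j,\qquad\sigma_N=\sigma\|K\|_2\sqrt N.$$
Note that $|\tilde U_j|\le CM$ and $V_j\le C$. Fix $c_1>0$ such that $h^2+N^{-1}(T+\sqrt N)\log^2n=o(n^{-c_1})$.

**Lemma 5** *We have $\sigma^2=EU_0^2\in(0,\infty)$, and the following statements hold.*

(i) *If $\max_i|s_i|\le Cn^{-c_1}$, then w.o.p. $S(v,s)=\sum_jv_j\tilde U_j+\sum_{j\in\mathcal J_t}d_j+O(M\log n)$.*

(ii) *W.h.p., $|NA\{\widehat m(x)-m_h(x)\}-W_t|\le C(M+H_t)\log n$ for all $x$.*

(iii) *W.h.p., $|\sum_{j\in I}(V_j-\sigma^2)|\le Nn^{-c}$ for all intervals $I\subset[1,n]$ of length at most $4N$.*

*Proof* Let $\pi_k(z)=g_k(a_k\xi_0+z)-g_{k+1}(z)$. By (8) and a moment of order in $(2/\beta,\min(\alpha,2))$, there is $\beta_0>1$ with $\sup_z\|\pi_k(z)\|_2\le C\bar k^{-\beta_0}$. Since $g_k$ is bounded and monotone,
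$$\|\pi_k(z)-\pi_k(z')\|_2^2\le C|g_{k+1}(z)-g_{k+1}(z')|\le C|z-z'|.$$
Consequently,
$$\sum_k\sup_{|z-z'|\le y}\|\pi_k(z)-\pi_k(z')\|_2\le C\sum_k\min(\bar k^{-\beta_0},y^{1/2})\le Cy^c.\tag{12}$$
Summability and orthogonality of the projections give $\sigma^2=EU_0^2<\infty$.

Given the past, all but finitely many terms of $U_0$ are nondecreasing in $\xi_0$. As $\xi_0\to\pm\infty$, they tend to $\varphi(\pm\infty)-g_{k+1}(Z_{0k})$. These limits converge in probability to $\varphi(\pm\infty)\ne0$ as $k\to\infty$. By monotone convergence, $U_0\to\pm\infty$ as $\xi_0\to\pm\infty$, for almost every past. Since $\xi_0$ is unbounded, $\sigma>0$.

(i) We have $X_j=\zeta_j$ whenever $v_j\ne0$. Hence $\tilde d_j-v_j\tilde U_j$ is the conditionally centred version of $(d_j-v_jU_j)I(X_j\le M)$, and it is $O(M)$. Moreover,
$$d_j-v_jU_j=\sum_kv_{j+k}P_j\{\varphi(\varepsilon_{j+k}+s_{j+k})-\varphi(\varepsilon_{j+k})\}+\sum_k(v_{j+k}-v_j)P_j\varphi(\varepsilon_{j+k}).$$
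Use (12), Minkowski's inequality and $\sum_j(v_{j+k}-v_j)^2\le CN\min(1,k/N)^2$. The conditional variances then sum to at most $CNn^{-2c_2}$, where $c_2>0$ does not depend on $\delta$. For $\delta\le c_2$, the claim follows from (10) and Freedman's inequality.

(ii) Apply Lemma 2 with $\varrho=n^{-c_1}$, $\mathbf w=\sum_jK_j(1,u_j)'\tilde U_j$ and $\Delta=C(M+H_t)\log n$, taking $\delta\le c_1$. Its conditions hold by (i) and Lemma 3, since $|\mathbf w|=O(\sqrt{N\log n})$ w.o.p. and $\max_tH_t=O_p(T)$.

(iii) For a sequence $z=(z_k)$, put $V(z)=\|\sum_k\pi_k(z_k)\|_2^2$. This function is bounded, and $|V(z)-V(z')|\le C\sup_k|z_k-z_k'|^c$ by (12). Also,
$$V_j=V((Z_{jk})_{k\ge0})+O(M^{2-\kappa}).$$
Let $l_0=\lceil\sqrt{NT}\rceil$, and obtain $V_j^*$ from $V((Z_{jk})_k)$ by deleting the innovations $\xi_{j-l}$ with $l>l_0$. This changes each $Z_{jk}$ by at most $C\sum_{l>l_0}l^{-\beta}|\xi_{j-l}|$.

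The probability that some term of this sum exceeds $y$, for some $1\le j\le n$, is at most $Cy^{-\alpha}(T/l_0)^\kappa$. For $y\le1$, the terms truncated at $y$ have total mean $O(l_0^{-c})$, so their sum is $O(l_0^{-c}+y\log n)$ w.o.p. Take $y$ to be a small negative power of $n$. Then $\max_j|V_j-V_j^*|\le n^{-c}$ outside an event of probability $O(n^{-c})$, and $EV_j^*=\sigma^2+O(n^{-c})$.

Finally, the $V_j^*$ are bounded and $l_0$-dependent. Hoeffding's inequality, applied to residue classes modulo $l_0+1$, bounds their centred sum over $I$ by $C\sqrt{Nl_0\log n}\le Nn^{-c}$ w.o.p. □

**Lemma 6** (i) *Let $\mathcal Y_n$ be Borel sets, possibly empty, with $P(\xi_0\in\mathcal Y_n)=O(1/n)$. Then*
$$P\Big\{\max_t|W_t|\le\sigma_N\ell_n(z)\ \Big|\ \xi_1,\dots,\xi_n\notin\mathcal Y_n\Big\}\to\exp(-2e^{-z}).$$

(ii) *On an extended probability space, there are independent standard normal variables $G_l$ with $\max_l|W_{t_l}/\sigma_N-G_l|\le n^{-c}$ w.h.p.*

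(iii) *If $NM^{-\kappa}\le h^\vartheta$ and $0<\vartheta'<\vartheta\le1$, then w.h.p.*
$$|W_t|\le\sigma_N\sqrt{2(1-\vartheta')\log(1/h)}\quad\text{for all }t\text{ with }H_t>M.$$

*Proof* (i) First let $\mathcal Y_n$ be empty. By Skorokhod's embedding for martingales (Hall and Heyde 1980, Theorem A.1), we may write $\sum_{i=1}^j\tilde U_i=\sigma\mathbb B(\Gamma_j)$, with a Brownian motion $\mathbb B$ and stopping times $0=\Gamma_0\le\Gamma_1\le\cdots$. Conditionally on the past of the embedding, $\sigma^2(\Gamma_j-\Gamma_{j-1})$ has the same mean as $\tilde U_j^2$, and its $p$th moment is at most $C_p$ times that of $\tilde U_j^2$.

Thus $\tilde U_j^2-V_j$ and $\sigma^2(\Gamma_j-\Gamma_{j-1})-\tilde U_j^2$ are martingale differences in their respective filtrations. Their conditional absolute moments of order $p\ge2$ are $O(M^{2p-2})$. By Rosenthal's inequality, their sums over at most $4N$ consecutive indices have $L^p$ norm
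$$O(\sqrt NM+N^{1/p}M^2)=O(Nn^{-\delta}),\qquad p\ge1/\delta.$$
Take $p$ large and use Lemma 5(iii). W.h.p.,
$$|\Gamma_j-\Gamma_i-(j-i)|\le Nn^{-c}\quad\text{for all }0\le i\le j\le n\text{ with }j-i\le4N.\tag{13}$$

Extend $\mathbb B$ to the real line and define the stationary Gaussian process
$$G(y)=-\frac1{\sqrt N\|K\|_2}\int K'(u)\,\mathbb B(N(y+u))\,du.$$
W.h.p., $|\mathbb B(u)-\mathbb B(u')|\le C\sqrt{(1+|u-u'|)\log n}$ for all $|u|,|u'|\le3n$. Summation by parts gives $W_t=\sigma\sum_j(K_j-K_{j+1})\mathbb B(\Gamma_j)$. Hence, by (13), w.h.p.
$$\max_t|W_t/\sigma_N-G(\Gamma_t/N)|\le n^{-c}.\tag{14}$$

Only local control of the time change is needed, because a supremum does not depend on the parametrization. By (13), the points $\Gamma_t/N$ are $O(n^{-c})$-dense in an interval with endpoints $1+o(1)$ and $(1+o(1))/h$. For fixed $\eta>0$, the variable $\max_t|W_t|/\sigma_N$ therefore lies, up to $O(n^{-c})$, between the suprema of $|G|$ on $[2,(1-\eta)/h]$ and on $[0,(1+\eta)/h]$.

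The covariance of $G$ has compact support and equals $1-\lambda_2y^2/2+o(y^2)$ near zero, where $\lambda_2=\|K'\|_2^2/\|K\|_2^2$. For such a process,
$$P\Big\{\sup_{[0,1/h]}|G|\le\ell_n(z)\Big\}\to\exp(-2e^{-z});$$
see Bickel and Rosenblatt (1973, Appendix) or Leadbetter et al. (1983, Chaps. 8 and 11). Letting $\eta\to0$ proves the unconditional statement.

In general, the conditioning event has probability bounded away from zero, so Lemma 5(iii) remains valid. Under the conditional law, the innovations are independent, and each marginal law changes by $O(1/n)$ in total variation. Thus $\tilde U_j$ has conditional mean $O(M/n)$ and conditional variance $V_j+O(M^2/n)$. Recentring changes $W_t$ by $O(M)$, and the argument above applies to the recentred differences.

(ii) Put $\Gamma_l'=\Gamma_{t_l-\lceil N\rceil}$. By (13) and (14), w.h.p. $W_{t_l}/\sigma_N=G(\Gamma_l'/N+1)+O(n^{-c})$ for all $l$. The variable $G(\Gamma_l'/N+1)$ depends only on the increments of $\mathbb B$ on $[\Gamma_l',\Gamma_l'+2N]$. These intervals are disjoint w.h.p. Delay the stopping times successively, where necessary, to make them disjoint always. The strong Markov property then gives the claim.

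(iii) Take a grid of values of $t$ with spacing of order $N/\log^2n$. Between grid points, $H_t$ changes by a factor of at most two, and $W_t$ changes by $o(\sigma_N)$ w.h.p., by (14). Fix a grid point, and put $y=\sqrt{2(1-\vartheta')\log(1/h)}-1$ and $b=\pm y/\sigma_N$. Since $bM\to0$, there are constants $\eta_n\to0$ such that
$$\mathcal E_j=\exp\{bK_j\tilde U_j-\tfrac12(1+\eta_n)b^2K_j^2V_j\}$$
satisfies $E(\mathcal E_j|\mathcal F_{j-1})\le1$ and $\mathcal E_j\le2$. As $X_l$ is independent of $\mathcal F_{l-1}$, successive conditioning gives
$$E\Big[I(X_l>M/2)\prod_j\mathcal E_j\Big]\le2P(X_l>M/2).$$
On the event in Lemma 5(iii), summation by parts gives $\sum_jK_j^2V_j=(1+o(1))\sigma_N^2$. Sum over $l$ and use (6). The probability that this event occurs together with $H_t>M/2$ and $|W_t|>y\sigma_N$ is at most
$$Ch^\vartheta e^{-(1-o(1))y^2/2}=h^{1+\vartheta-\vartheta'-o(1)}.$$
There are $O(h^{-1}\log^2n)$ grid points, so the claim follows. □

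The last lemma shows that the observable quantity (5) tracks $H_t$. We write $\asymp_p$ when a ratio and its reciprocal are both $O_p(1)$.

**Lemma 7** *We have $Y^*\asymp_pn^{1/\alpha}$ and $\widehat\beta=\beta+O_p(1/\log n)$. Suppose further that $N\ge Tn^c$. Take $M=M_0$ if $\kappa\le2$, and $M=\sqrt Nn^{-\delta}$ with $\delta$ small if $\kappa>2$. Then $\int_h^{1-h}\widehat r=O_p(r_n)$ and, uniformly in $x$,*
$$M_0\le O_p(1)N\widehat r(x),\qquad H_t\le O_p(1)\{M+N\widehat r(x)\},\qquad N\widehat r(x)\le O_p(\log n)(M_0+H_t).\tag{15}$$

*Proof* Call $j\in[1,n]$ *large* if $|\xi_j|>n^{1/\alpha}/\log^2n$, and put $k_1=n^{1/(2\kappa)}\log n$. The expected number of large indices is $O(\log^{2\alpha}n)$. W.h.p., every large $j$ satisfies $j+k_1\le n$ and
$$|Y_{j+k}-a_k\xi_j|\le n^{1/(2\alpha)}/\log n,\qquad0\le k\le k_1.\tag{16}$$
Indeed, by independence and Lemma 1(i), the probability of failure is $O(k_1n^{-1/2}\log^{3\alpha}n)$, which tends to zero because $\kappa>1$. Taking $k=0$ at the largest $|\xi_j|$, and using Lemma 1(i) for an upper bound, gives $Y^*\asymp_pn^{1/\alpha}$.

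By Lemma 1(ii), w.h.p. there is $j\le i^*$ with $|a_{i^*-j}\xi_j|\ge n^{1/\alpha}/(\log n)^{3/2}$. A union bound excludes $j\le0$. Hence $j$ is large, and $i^*-j$ is at most a power of $\log n$. Now (16) with $k=i^*-j$ gives $|\xi_j|\asymp_pn^{1/\alpha}$. By (16) again,
$$k^*=(1+o_p(1))(|\xi_j|/\sqrt{Y^*})^{1/\beta}\asymp_pn^{1/(2\kappa)}.$$
This proves the assertion about $\widehat\beta$.

W.h.p., every number raised to an estimated power in (5) lies between $n^{-C}$ and $n^C$. Therefore, uniformly in $x$,
$$N\widehat r(x)\asymp_pH_t^Y:=\max\Big\{M_0,\ L_N\max_{1\le i\le n}\omega_i^\nu(1+|Y_i|)^\mu\Big\}.$$
This gives the first inequality in (15). As in Lemma 3(i), Lemma 1(i) yields $EH_t^Y\le CM_0$, and the integral bound follows. The third inequality in (15) follows from Lemma 1(ii) and $\omega_i\le\bar k\omega_{i-k}$.

For the second inequality, put $y=(M/L_N)^{1/\mu}$. Indices with $|\xi_j|\le y$ contribute $O(M)$ to $H_t$, and indices outside $[1,n]$ contribute $O_p(M_0)$. The probability that some $j\in[1,n]$ has both $|\xi_j|>y$ and $|Y_j-a_0\xi_j|>|a_0|y/2$ is $O(ny^{-2\alpha})$. Here $ny^{-2\alpha}$ equals $nN^{-2}$ if $\kappa\le2$ and $nN^{-\kappa}n^{2\kappa\delta}$ if $\kappa>2$. Both tend to zero, since $N\ge Tn^c$. Thus w.h.p. all remaining indices satisfy $|\xi_j|\le C|Y_j|$, and they contribute at most $CH_t^Y$. □

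## 4 Proofs of main results

*Proof of Theorem 1.* Suppose that $N/T\to\infty$, and take $M=B_nn^{-\delta_0}$. Let $\mathbf w$ be the vector of the two sums $F_j(v)$ if $\mathcal J_t=\{j\}$, and zero if $\mathcal J_t$ is empty. By Lemmas 3 and 4, Lemma 2 applies w.h.p., for all $x$, with
$$\varrho=(R_n+\sqrt{\log n/N})^{1/2},\qquad\Delta=o_p(B_n)+O(\sqrt{N\log n}).$$
It gives, uniformly in $x$,
$$NA\{\widehat m(x)-m_h(x)\}=\sum_{j\in\mathcal J_t}F_{jt}+o_p(B_n)+O_p(\sqrt{N\log n}).\tag{17}$$
Hence $D_n=O_p(R_n+\sqrt{\log n/N})=o_p(1)$.

For the converse, we first show that there are $\eta,y_0>0$ with the following property for large $n$. If $y\ge y_0$ and $Y_i\ge2y$ for all but $\eta N$ of the indices with $|i-t|<N$, then $\widehat m(t/n)\ge y$.

Suppose instead that $\widehat m(t/n)<y$. The fitted line is then below $y$ on one half of the window, say on $u_i\le0$. By optimality, there are subgradients $\psi_i$ of $\rho$ at the residuals with $\sum K_i\psi_i=\sum K_iu_i\psi_i=0$. The numbers $e_i=\varphi(\infty)-\psi_i$ lie in $[0,C]$ and satisfy
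$$\sum K_ie_i\sim\varphi(\infty)N,\qquad\sum_{u_i\le0}K_ie_i\le C\{\eta+\varphi(\infty)-\varphi(y)\}N,\qquad\sum K_iu_ie_i=0.$$
Here $\varphi(\infty)>0$. For small $\eta$ and large $y_0$, the first two relations and the boundedness of $e_i$ force $\sum K_iu_ie_i\ge cN$, contradicting the third. The corresponding property for negative responses is proved in the same way.

Now fix $b>0$. Suppose that $|\xi_j|>bT^\beta$ for some $j\in[n/3,2n/3]$, and put $t=j+\lceil2N\rceil$. In this window, $a_{i-j}|\xi_j|\ge4y$ with $y=cb(T/N)^\beta$. By Lemma 1(i), the conditional probability given $\xi_j$ that $|\varepsilon_i-a_{i-j}\xi_j|>y$ for more than $\eta N$ indices of the window is $O(y^{-\alpha})$. Consequently, if $y\ge\max(y_0,\|m\|_\infty)$, then
$$P(D_n\ge y-\|m\|_\infty-1)\ge1-\exp(-cb^{-\alpha})-Cb^{-\alpha}y^{-\alpha}.$$
If $N/T$ is bounded along a subsequence, a large fixed $b$ keeps $P(D_n\ge1)$ bounded away from zero along it. If $N/T\to0$, then $y\to\infty$ for each $b$, and letting $b\to0$ gives $D_n\to^p\infty$. □

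*Proof of Theorem 2.* Since $B_n\ge T$ eventually, the last term in (17) is $o_p(B_n)$. Also, $|F_{jt}|\le CM=o(B_n)$ whenever $j\notin\mathcal J_t$. By Lemma 4(i) and (iii),
$$NAD_n=\max_{1\le j\le n}\max_t|F_{jt}|+o_p(B_n)=AB_n\{\Upsilon_n+o_p(1)\}.$$
Finally, $\Upsilon(y)=|y|^\mu\Upsilon(\operatorname{sgn}y)$, so (1) gives $nP\{\Upsilon(n^{-1/\alpha}\xi_0)>z\}\to\gamma z^{-q}$. By independence,
$$P(\Upsilon_n\le z)\to\exp(-\gamma z^{-q}).\tag{18}$$
This proves the theorem. □

*Proof of Theorem 3.* Take $M=\sqrt Nn^{-\delta}$ with $\delta$ small. Since $\lambda>0$, we have $N\ge Tn^c$ and $M\ge Tn^{-2\delta}$ for large $n$. Thus Lemmas 4–6 apply, and $NM^{-\kappa}\le h^{1-C\delta}$ with $C$ independent of $\delta$. Put $y_n=\sigma_N\ell_n(z)$. The event of interest is $\{NAD_n\le y_n\}$, and $y_n/(AT)\to\varsigma\lambda$.

By Lemma 6(iii), w.h.p. $|W_t|\le C\sqrt\delta\,y_n$ whenever $H_t>M$. By Lemma 6(i), the maximum of $|W_t|$ is therefore attained w.h.p. where $H_t\le M$. Lemma 5(ii) gives
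$$\sup_{x:\,H_t\le M}NA|\widehat m(x)-m_h(x)|=\max_t|W_t|+O_p(M\log n),\tag{19}$$
and the remainder is $o_p(\sigma_N/\sqrt{\log n})$.

Where $H_t>M$, we have $\mathcal J_t=\{j\}$ by Lemma 4(i). Use Lemmas 4(ii) and 5(i), and apply Lemma 2 with $\varrho=n^{-c_1}$ and with $\sum_iv_i\tilde U_i+F_j(v)$ as the coordinates of $\mathbf w$. Uniformly over these $x$,
$$NA\{\widehat m(x)-m_h(x)\}=W_t+F_{jt}+o_p(y_n).$$
By Lemma 4(iii) and the bound $|F_{jt}|\le CM$ for $j\notin\mathcal J_t$, w.h.p.
$$\Big|\sup_{x:\,H_t>M}NA|\widehat m(x)-m_h(x)|-AT\Upsilon_n\Big|\le C\sqrt\delta\,y_n,\tag{20}$$
where an empty supremum is zero.

If $\lambda=\infty$, the supremum in (20) is below $y_n$ w.h.p., and the result follows from (19) and Lemma 6(i). If $\lambda<\infty$, apply Lemma 6(i) with $\mathcal Y_n=\{y:\Upsilon(n^{-1/\alpha}y)>b\}$. Together with (18), which does not involve the bandwidth, this gives for $b>0$ and $z'\in\mathbf R$
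$$P\Big\{\max_t|W_t|\le\sigma_N\ell_n(z'),\ \Upsilon_n\le b\Big\}\to\exp(-2e^{-z'}-\gamma b^{-\kappa}).$$
By (19) and (20), all limit points of $P(NAD_n\le y_n)$ lie between the values of the right-hand side at $z'=z$ and $b=\varsigma\lambda(1\pm C\sqrt\delta)$. Let $\delta\to0$. □

*Proof of Theorem 4.* (i) Take $M=M_0\ge\sqrt N$. By Lemma 3, w.h.p.
$$\sup_{|\theta|\le1}|S_x(\theta)|\le C(M_0+H_t)\log n\quad\text{for all }x.$$
The right-hand side is uniformly $o_p(N)$, because $M_0h^{-1/q}\le N(T/N)^\nu\log n$. Lemma 2 with $\mathbf w=0$, and $h^2=O(r_n)$, give w.h.p.
$$N|\widehat m(x)-m(x)|\le C(M_0+H_t)\log n\quad\text{for all }x.\tag{21}$$
By (15), $\sup_x|\widehat m(x)-m(x)|/\widehat r(x)=O_p(\log n)$. Hence $P(\mathcal C_n)\to1$.

The second differences of $m$ that enter $\widehat e$ are $O(h^2)$, and a median of nonnegative numbers is at most twice their mean. Thus (21) and $EH_t\le CM_0$ give $\widehat e=O_p(r_n\log n)$. With Lemma 7, this proves the bound on the area.

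(ii) Take $M=\sqrt Nn^{-\delta}$, with $\delta$ so small that $NM^{-\kappa}\le h^\vartheta$ for some $\vartheta\in(0,1)$. By (6), only a fraction $O_p(h^\vartheta)$ of the triples used in $\widehat e$ contain a point with $H_t>M$. By Lemmas 5(ii) and 6(ii), the second differences for all other triples equal
$$\frac{\varsigma}{\sqrt N}\{G_{3l}-2G_{3l-1}+G_{3l-2}+O_p(n^{-c})+O(h^2\sqrt N)\},$$
uniformly in $l$. The number of triples is of order $1/h$. The sample median of the absolute values of the independent normal terms has error $O_p(h^{1/2})$, and altering a fraction $O_p(h^\vartheta)$ of them moves it by $O_p(h^\vartheta+h^{1/2})$. Hence $\sqrt N\widehat e/\varsigma=1+o_p(1/\log n)$, so that
$$NA\,\widehat e\,\ell_n(z_\tau)=\sigma_N\ell_n(z_\tau+o_p(1)).\tag{22}$$
By Lemma 5(ii), (15) and the condition on the bias, uniformly in $x$,
$$|NA\{\widehat m(x)-m(x)\}-W_t|\le O_p(\log n)N\widehat r(x)+o_p(\sigma_N/\sqrt{\log n}).\tag{23}$$

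Fix $\eta>0$. By (22) and (23), the event $\max_t|W_t|\le\sigma_N\ell_n(z_\tau-\eta)$ implies $\mathcal C_n$, outside an event of vanishing probability.

Conversely, by Lemma 6(i) and (iii), w.h.p. $|W_t|$ is maximal at a point with $H_t\le M$. There, (15) gives $N\widehat r(t/n)=O_p(M\log n)$. Both the second term of $NA\widehat w(t/n)$ and the right-hand side of (23) are then $o_p(\sigma_N/\sqrt{\log n})$. Thus $\max_t|W_t|>\sigma_N\ell_n(z_\tau+\eta)$ implies that $\mathcal C_n$ fails, again outside an event of vanishing probability. Applying Lemma 6(i) and letting $\eta\to0$ gives $P(\mathcal C_n)\to1-\tau$.

Finally, $r_n=N^{1/\kappa-1}$ is smaller than $N^{-1/2}$ by a power of $n$. The assertion about the area follows from (22) and Lemma 7. □

*Proof of Corollary 1.* Write $r_n(h)$ to show the dependence on the bandwidth. The first assertion of Lemma 7 does not involve $h$, and it gives $\widehat r_0(h)\asymp_pr_n(h)$ uniformly over $h_0\le h\le1$.

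If $\kappa>2$, then $r_n(h)/h^2\to0$ uniformly in this range. Hence $\widehat h=h_0$ w.h.p., and Theorem 4(ii) applies.

If $\kappa\le2$, let $h_*$ be the largest grid point with $h_*^2\le r_n(h_*)$. Then $h_*$ equals $n^{-d/(2+d)}$ up to a logarithmic factor, and $\widehat h\asymp_ph_*$. Moreover,
$$\frac2{2+d}>1-d\ge\frac1\kappa,$$
so each nonrandom sequence $2^jh_*$, with $j\in\mathbf Z$ fixed, satisfies the conditions of Theorem 4(i). Its conclusions hold simultaneously for any fixed finite set of such sequences. Since $\log_2(\widehat h/h_*)$ is tight, they hold for $\widehat h$. □
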